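\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\title{A Universal Learning Delay in Decentralized Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns over a network receives the observations of distant agents late. It was recently shown that, for this reason, its error probability trails that of a centralized classifier by a fixed number of rounds. That delay refers to one task. We ask how long the agent must wait to match the centralized system in \emph{all} tasks, that is, under every prior and every reward function. We measure the residual gap by the Le Cam deficiency. For any finite number of hypotheses, we determine its exponential decay rate as a function of the waiting time, except at the jumps of this function. The rate is finite below, and infinite above, a \emph{universal delay}, which is the supremum of a family of weighted averages of the graph distances. For Gaussian data, and for bounded log likelihood ratios under a range condition that cannot be omitted, any longer wait eventually makes the gap \emph{exactly zero}. The agent can then generate a perfect statistical copy of the centralized data set, even if some of those data have not reached it. Examples show that the universal delay can be arbitrarily larger than the delay of every pairwise test, and arbitrarily smaller than the wait required by linear processing.
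\end{abstract}

\begin{IEEEkeywords}
Social learning, learning delay, Blackwell order, Le Cam deficiency, large deviations.
\end{IEEEkeywords}

\section{Introduction and Related Work}
In decentralized decision-making, or social learning, agents placed on the nodes of a graph observe private data streams and consult their neighbors to identify the hypothesis that generates the data~\cite{book}. The first analyses addressed consistency and error exponents~\cite{jad,lal}. Finer comparisons came later. Huang and Wang bounded the error probability of a social learning rule by a constant multiple of the centralized one, and interpreted the constant as a delay~\cite{huang}. For binary Gaussian problems, the constant was computed in~\cite{scala}.

Carpentiero, Scala, Matta, and Sayed then proved that part of this loss is unavoidable~\cite{source}. An agent lacks the latest observations of the distant agents, whatever algorithm it runs. Its best error probability therefore follows the centralized one with a \emph{learning delay} $T_k$. When one pair of hypotheses is the hardest to distinguish, $T_k$ is an average of the graph distances, weighted by the ability of each agent to separate that pair.

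This figure concerns a single use of the data, namely, naming the true hypothesis under a fixed prior. An agent may instead want a short list of candidates, or a test for a very unlikely hypothesis against all the others. We are thus led to the following question: \emph{how long must an agent wait to be as well informed as the centralized system for every purpose?} Waiting for the farthest agent is certainly enough. After a shorter wait, the agent holds a surplus of nearby observations and lacks some remote ones, which may be of a different nature. The issue is whether the former can replace the latter.

The natural language for this question is the comparison of experiments of Blackwell and Le Cam~\cite{blackwell,lecam,torgersen}. For a fixed task, the large-sample value of an experiment was studied in~\cite{moscarini}. For all tasks at once, Mu \emph{et al.}~\cite{mu} showed that the comparison between $t$ copies of two binary experiments is generically decided by the R\'enyi divergences. Farooq \emph{et al.}~\cite{farooq} treated several hypotheses, and Haapasalo~\cite{haapasalo} extended their result to continuous sample spaces. The family of divergences used below comes from these works. In their setting the gap between the divergences grows linearly with $t$, whereas in ours it stays bounded. The works~\cite{farooq,haapasalo} also show that a bounded gap suffices if both sides are given a suitably designed auxiliary experiment, called a \emph{catalyst}. A network cannot design a catalyst, since it only has its past observations. The closest result in this direction is by Lipka-Bartosik and Skrzypczyk~\cite{lipka}: for pairs of distributions on finite alphabets, $t$ copies of an arbitrary pair act as a catalyst up to an error $O(e^{-t^\kappa})$, with $\kappa<1$. That accuracy does not resolve our question, because the error probabilities of interest are themselves exponentially small.

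In this work, we answer the question. In Sec.~\ref{sec:main} we compute the exponent of the worst-case gap over all tasks and obtain a formula for the universal delay. We then give conditions under which the gap vanishes exactly. In Sec.~\ref{sec:ex} we show how far the universal delay can be from $T_k$, and that exact vanishing can fail. The proofs are analytic and do not use the semiring methods of~\cite{farooq,haapasalo}. They draw on two known ideas. One is that convolution with a high power of a distribution can turn a signed measure with a positive Laplace transform into a positive measure, as in the theorems of Poincar\'e, P\'olya, and Handelman on polynomials~\cite{handelman}. The other is that the convex order can be certified by a positive semidefinite measure paired with the Hessian; see, e.g.,~\cite{bb}.

\section{Basic Quantities and Notation}

\subsection{Inference Problem}
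There are $K$ agents and a set of hypotheses $\Theta=\{0,1,\ldots,n\}$, with $n\geq1$. At time $t$, agent $j$ observes a random vector $\bm{x}_{j,t}$. Under hypothesis $a$, its likelihood $\ell_j(x|a)$ is a probability density function (pdf) or a probability mass function (pmf), positive on a set that does not depend on $a$. The observations are independent over time and across agents. We write $\Pp_a$ and $\E_a$ for probability and expectation under hypothesis $a$, and omit the subscript when $a=0$. The log likelihood ratio (LLR) vectors are
\begin{equation}
\bm{\lambda}_{j,t}\triangleq\left[\ln\frac{\ell_j(\bm{x}_{j,t}|a)}{\ell_j(\bm{x}_{j,t}|0)}\right]_{a=1}^n,\qquad
\bm{\lambda}_t\triangleq\sum_{j=1}^K\bm{\lambda}_{j,t}.
\end{equation}
We complete a point $z\in\R^n$ of the LLR space with the entry $z_0=0$, and a parameter $\alpha\in\R^n$ with the entry $\alpha_0=1-\sum_{a=1}^n\alpha_a$. The \emph{vertex} $e_a$ is the parameter with $\alpha_a=1$ and all other entries zero. Exponentials and logarithms of vectors are taken entrywise, and $|\cdot|$ is the Euclidean norm. The log moment generating functions (LMGFs) are
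\begin{equation}
\Lambda_j(\alpha)\triangleq\ln\E\,e^{\alpha\cdot\bm{\lambda}_{j,t}}=\ln\int\prod_{a\in\Theta}\ell_j(x|a)^{\alpha_a}\,dx,\qquad
\Lambda\triangleq\sum_{j=1}^K\Lambda_j .
\end{equation}
The following two assumptions are in force throughout.

\begin{assumption}[\textbf{Finite LMGFs}]\label{as:mgf}
For all $j$ and all $\alpha\in\R^n$, we have $\Lambda_j(\alpha)<\infty$.\hfill$\square$
\end{assumption}

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Under hypothesis $0$, the characteristic function of $\bm{\lambda}_t$ belongs to $L^p(\R^n)$ for some $p<\infty$.\hfill$\square$
\end{assumption}

Assumption~\ref{as:smooth} is a vector version of the decay condition in~\cite{source}, and follows from that condition when $n=1$. It concerns only the network as a whole, so individual agents may be uninformative or have discrete data. It excludes models where $\bm{\lambda}_t$ lies in a hyperplane. In particular, the Hessian $\nabla^2\Lambda$ is positive definite.

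\subsection{Network Model}
We adopt the model of~\cite{source}. The graph is strongly connected. The distance $d_{jk}$ is the number of hops from $j$ to $k$ minus one, and $d_{kk}=0$. At time $t$, agent $k$ can use the first $t-d_{jk}$ observations of each agent $j$. The centralized system uses the first $t$ observations of every agent.

We compare agent $k$ at time $t+T$, for an integer $T\geq0$, with the centralized system at time $t$. Fix an integer $m>\max_jd_{jk}$, and let $N=t-m$ and $\bm{S}_N=\bm{\lambda}_1+\cdots+\bm{\lambda}_N$. The LLR vectors of the two data sets are $\bm{S}_N+\bm{X}$ and $\bm{S}_N+\bm{Y}$. Here $\bm{X}$ accounts for $m+T-d_{jk}$ further observations of each agent $j$, and $\bm{Y}$ for $m$ of them. Both are independent of $\bm{S}_N$, their laws do not depend on $t$, and
\begin{equation}\label{eq:XY}
\E\,e^{\alpha\cdot\bm{Y}}=e^{m\Lambda(\alpha)},\qquad
\E\,e^{\alpha\cdot\bm{X}}=e^{m\Lambda(\alpha)+\sum_j(T-d_{jk})\Lambda_j(\alpha)}.
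\end{equation}

\subsection{Tasks and Deficiency}
A \emph{task} consists of a prior on $\Theta$, a finite set of actions, and a reward in $[0,1]$ for each action and hypothesis. Let $V_{k,t}$ and $V_t^{\mathrm{cen}}$ be the largest expected rewards attainable at time $t$ by agent $k$ and by the centralized system.

\begin{definition}[\textbf{Deficiency}]
The deficiency of agent $k$ after a wait of $T$ rounds is
\begin{equation}
\delta_{k,t}(T)\triangleq\sup_{\mathrm{tasks}}\left(V^{\mathrm{cen}}_t-V_{k,t+T}\right).
\end{equation}
\end{definition}

This quantity has a second meaning. Let the agent apply a randomized map to its data, without knowing the hypothesis, in order to imitate the centralized data set. By Le Cam's randomization criterion~\cite{lecam},~\cite[Ch.~6]{torgersen}, $\delta_{k,t}(T)$ is the smallest achievable total variation distance between the laws of the imitation and of the original, under the worst hypothesis. Thus $\delta_{k,t}(T)=0$ means that the agent can produce a data set with exactly the centralized distribution under every hypothesis.

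\section{The Universal Delay}\label{sec:main}

\subsection{Definition of some useful quantities}
\noindent\emph{Relevant parameters.} Among the parameters that are not vertices, let $\cA_+$ collect those with $\alpha_a\geq0$ for all $a\in\Theta$, and let $\cA_-$ collect those with exactly one positive entry~\cite{farooq}. Set $\cA=\cA_+\cup\cA_-$. Each $\Lambda_j$ is convex and vanishes at the vertices, so $\Lambda_j\leq0$ on $\cA_+$. If $\alpha\in\cA_-$ has positive entry $\alpha_b$, then $e_b$ is a convex combination of $\alpha$ and the other vertices, so $\Lambda_j(\alpha)\geq0$. Both inequalities are strict for $\Lambda$.

\vspace*{5pt}\noindent\emph{Delays.} We define
\begin{equation}\label{eq:Tstar}
T_k(\alpha)\triangleq\sum_{j=1}^Kd_{jk}\,\frac{\Lambda_j(\alpha)}{\Lambda(\alpha)}\quad(\alpha\in\cA),\qquad
T_k^\star\triangleq\sup_{\alpha\in\cA}T_k(\alpha).
\end{equation}
Each $T_k(\alpha)$ is a weighted average of the distances. We call $T_k^\star$ the \emph{universal delay}.

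\vspace*{5pt}\noindent\emph{Exponents.} Consider the tilted distribution of one round of network data, proportional to $\prod_j\prod_a\ell_j(x_j|a)^{\alpha_a}$. Its Kullback-Leibler (KL) divergence from the distribution under hypothesis $a$ is
\begin{equation}\label{eq:Da}
D_a(\alpha)=\alpha\cdot\mu-\Lambda(\alpha)-\mu_a,\qquad\text{where }\mu=\nabla\Lambda(\alpha)\text{ and }\mu_0=0 .
\end{equation}
For $\tau\in\R$, and with $\inf\emptyset=\infty$, let
\begin{equation}
J(\alpha)\triangleq\max_{a:\,\alpha_a\neq0}D_a(\alpha),\qquad
\cE_k(\tau)\triangleq\inf\{J(\alpha):\ \alpha\in\cA,\ T_k(\alpha)>\tau\}.
\end{equation}
The function $\cE_k$ is nondecreasing. We denote its left limit by $\cE_k(\tau^-)$.

\vspace*{5pt}\noindent\emph{Two elementary tasks.} Given $\alpha\in\cA$, place the prior $\pi_t(a)\propto e^{tD_a(\alpha)}$ on the set $\{a:\alpha_a\neq0\}$.
\begin{itemize}
\item For $\alpha\in\cA_+$, the \emph{exclusion} task is to name a false hypothesis in this set. Its score is the smallest probability of failure.
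\item For $\alpha\in\cA_-$ with positive entry $\alpha_b$, the \emph{confirmation} task is to decide whether $b$ is true. Its score is the largest probability of a correct decision, minus the probability $1-\pi_t(b)$ obtained by always answering no.
\end{itemize}
Let $u_{k,t+T}$ and $u_t^{\mathrm{cen}}$ be the scores of the two systems, both under the prior $\pi_t$.

\subsection{Main results}

\begin{theorem}[\textbf{Delays of the elementary tasks}]\label{th:task}
For every $\alpha\in\cA$,
\begin{equation}\label{eq:task}
u_t^{\mathrm{cen}}=e^{-tJ(\alpha)+o(t)},\qquad
\lim_{t\to\infty}\frac{u_{k,t+T}}{u_t^{\mathrm{cen}}}=e^{(T-T_k(\alpha))\Lambda(\alpha)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Our assumptions are preserved when hypotheses are removed or relabeled (see the end of Appendix~\ref{app:llt}). We may thus assume that all entries of $\alpha$ are nonzero and that $\alpha_0>0$. Let $F(x)=\min_{a\in\Theta}e^{x_a}$ for exclusion, and $F(x)=\max\{1-\sum_{a\geq1}e^{x_a},0\}$ for confirmation. The integral $c_F=\int F(x)e^{-\alpha\cdot x}dx$ is positive and finite. Indeed, in the first case $\alpha\cdot x-\min_ax_a\geq c|x|$ for some $c>0$. In the second case $F$ is bounded and supported in the negative orthant, while $\alpha_a<0$ for $a\geq1$.

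Let $\mu=\nabla\Lambda(\alpha)$. By \eqref{eq:Da}, $\pi_t(a)=\pi_t(0)e^{-t\mu_a}$. Hence a data set with LLR vector $\bm{Z}$ has score $\pi_t(0)\,\E F(\bm{Z}-t\mu)$. Denoting the pdf of $\bm{S}_N$ by $f_N$, we obtain from Lemma~\ref{lem:llt}(ii) in Appendix~\ref{app:llt} and dominated convergence that
\begin{align}
u_{k,t+T}&=\pi_t(0)\,\E\int F(x)f_N(N\mu+m\mu+x-\bm{X})\,dx\nonumber\\
&=(1+o(1))\,\pi_t(0)f_N(N\mu)\,c_F\,e^{-m\alpha\cdot\mu}\,\E\,e^{\alpha\cdot\bm{X}}.
\end{align}
The same formula holds for $u_t^{\mathrm{cen}}$ with $\bm{Y}$ in place of $\bm{X}$, so the limit follows from \eqref{eq:XY}. The exponent follows from $\pi_t(0)=e^{t(D_0(\alpha)-J(\alpha))+O(1)}$ and $f_N(N\mu)=e^{-tD_0(\alpha)+o(t)}$.
\end{IEEEproof}

Theorem~\ref{th:task} identifies $T_k(\alpha)$ as the learning delay of one sequence of tasks. The next theorem is our main result. It shows that, on the exponential scale and away from the jumps of $\cE_k$, no task is less favorable to the agent than exclusion or confirmation.

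\begin{theorem}[\textbf{Exponent of the deficiency}]\label{th:exp}
For every agent $k$ and every integer $T\geq0$,
\begin{equation}\label{eq:exp}
\cE_k(T^-)\leq\liminf_{t\to\infty}\frac{-\ln\delta_{k,t}(T)}{t}\leq\limsup_{t\to\infty}\frac{-\ln\delta_{k,t}(T)}{t}\leq\cE_k(T).
\end{equation}
In particular, the exponent exists and equals $\cE_k(T)$ unless $\cE_k$ jumps at the integer $T$.
\end{theorem}

\begin{IEEEproof}
Let $T_k(\alpha)>T$. The limit in \eqref{eq:task} is larger than $1$ for exclusion and smaller than $1$ for confirmation. In both cases the agent is worse off, and $V_t^{\mathrm{cen}}-V_{k,t+T}=e^{-tJ(\alpha)+o(t)}$. Optimizing over $\alpha$ gives the last inequality. The first inequality requires a bound that is uniform over all tasks, and is proved in Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{corollary}[\textbf{Universal learning delay}]\label{cor:univ}
If $T<T_k^\star$, then $\delta_{k,t}(T)\geq e^{-Mt}$ for some $M<\infty$ and all large $t$. If $T>T_k^\star$, then $\delta_{k,t}(T)=o(e^{-Mt})$ for every $M<\infty$.
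\end{corollary}

\begin{IEEEproof}
By definition, $\cE_k(\tau)$ is finite if and only if $\tau<T_k^\star$.
\end{IEEEproof}

Consider any sequence of tasks whose centralized risk $1-V_t^{\mathrm{cen}}$ decays no faster than exponentially. After a wait longer than $T_k^\star$, the risk of the agent is at most $1+o(1)$ times the centralized one.

We can also locate the delay $T_k$ of~\cite{source} on the curve $\cE_k$. Let $\alpha^{ab}$ minimize $\Lambda$ on the segment from $e_a$ to $e_b$. Then $-\Lambda(\alpha^{ab})=D_a(\alpha^{ab})=D_b(\alpha^{ab})$ is the Chernoff information of the pair, and no distribution has a smaller KL divergence from both hypotheses~\cite{cover}. Let $\cE^\star$ be the smallest Chernoff information. It follows that $J\geq\cE^\star$ on $\cA$, with equality at the points $\alpha^{ab}$ of the hardest pairs. The delay $T_k$ lies between the smallest and the largest value of $T_k(\alpha^{ab})$ over those pairs~\cite[Cors.~1 and~2]{source}. Therefore,
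\begin{equation}\label{eq:order}
T_k\leq T_k^\star\leq\max_jd_{jk},\qquad\text{and}\qquad\cE_k(\tau)=\cE^\star\ \text{ for }\tau<T_k .
\end{equation}
The exponent $\cE^\star$ is what the agent obtains by guessing the hypothesis and drawing a synthetic data set from it. Below $T_k$, no imitation has a better exponent.

\subsection{Exact reproduction}
We now ask when the deficiency is exactly zero. We consider two classes of models.
\begin{itemize}
\item[(G)] Under hypothesis $a$, the observation $\bm{x}_{j,t}$ is Gaussian with mean vector $\nu_j(a)$ and identity covariance. Assumption~\ref{as:smooth} then means that the $n+1$ stacked vectors $[\nu_1(a),\ldots,\nu_K(a)]$ are affinely independent.
\item[(B)] The LLRs are bounded and, for some choice of $m$, the support of $e^{\bm{Y}}$ lies in the interior of the convex hull of the support of $e^{\bm{X}}$.
\end{itemize}
We call the inclusion in (B) the \emph{range condition}. Without the word ``interior'' it is necessary for $\delta_{k,m}(T)=0$, since a separating hyperplane would describe a bet that is sometimes profitable for the centralized system and never for the agent.

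In case (G) we have $2\Lambda_j(\alpha)=-\sum_{a<b}\alpha_a\alpha_b|\nu_j(a)-\nu_j(b)|^2$. Thus, on $\cA_+$, the delay $T_k(\alpha)$ is a weighted average of the pairwise delays $T_k(\alpha^{ab})$. A point of $\cA_-$ has entries $\alpha_a=1+\rho$ and $\alpha_b=-\rho\,\omega_b$, where $\rho>0$ and $\omega$ is a pmf on $\Theta\setminus\{a\}$. At this point,
\[
2\Lambda_j(\alpha)=\rho\sum_b\omega_b|\nu_j(a)-\nu_j(b)|^2+\rho^2\Big|\nu_j(a)-\sum_b\omega_b\nu_j(b)\Big|^2 .
\]
It follows that
\begin{equation}\label{eq:gauss}
T_k^\star=\max_{a\in\Theta}\ \max_{\omega}\ \frac{\sum_jd_{jk}\big|\nu_j(a)-\sum_{b\neq a}\omega_b\nu_j(b)\big|^2}{\sum_j\big|\nu_j(a)-\sum_{b\neq a}\omega_b\nu_j(b)\big|^2},
\end{equation}
because every $T_k(\alpha)$ is a weighted average of such ratios, and each ratio is approached as $\rho\to\infty$.

\begin{theorem}[\textbf{Exact reproduction of the centralized data}]\label{th:exact}
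Let $T>T_k^\star$, and let (G) or (B) hold. Then $\delta_{k,t}(T)=0$ for all sufficiently large $t$. With two hypotheses and bounded LLRs, the range condition follows from $T>T_k^\star$.
\end{theorem}

\begin{IEEEproof}
The first claim is proved in Appendix~\ref{app:exact}. For the second, let $n=1$ and let $\bar\lambda_j\geq0$ be the essential supremum of $\bm{\lambda}_{j,t}$. Since $\Lambda_j(\alpha)/\alpha\to\bar\lambda_j$ as $\alpha\to\infty$, Eq.~\eqref{eq:Tstar} gives $\sum_j(T-d_{jk})\bar\lambda_j\geq(T-T_k^\star)\sum_j\bar\lambda_j>0$. Hence the essential supremum of $\bm{X}$ exceeds that of $\bm{Y}$. Letting $\alpha\to-\infty$ handles the infima.
\end{IEEEproof}

The agent does not recover the values of the missing observations. It produces a different data set with the same law, and that data set is equally valuable in every task.

\section{Illustrative Examples}\label{sec:ex}
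If agents of the same type share the same likelihoods, then $T_k(\alpha)$ is a weighted average of the mean distances from the various types to agent $k$. When these mean distances coincide, so do all the delays. Differences arise when the types are placed unevenly. In the first three examples only two agents are informative: agent $k$ itself and an agent $j$ at distance $d_{jk}=d\geq1$. On a directed ring, $d$ can be as large as $K-2$.

\subsection{Pairwise Tests Can Be Misleading}
Consider model (G) with three hypotheses and scalar data. The means under hypotheses $0,1,2$ are $0,1,-1$ for agent $k$ and $\epsilon,0,0$ for agent $j$, where $0<\epsilon<1$. The hardest pairs are $\{0,1\}$ and $\{0,2\}$, so that $\cE^\star=(1+\epsilon^2)/8$ and $T_k=d\epsilon^2/(1+\epsilon^2)$. No pairwise test has a larger delay. However, taking $a=0$ and $\omega=(1/2,1/2)$ in \eqref{eq:gauss} gives $T_k^\star=d$. For $d=100$ and $\epsilon=0.1$, the error probability lags by less than one round, while the universal delay is $100$ rounds.

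The whole curve $\cE_k$ is explicit. With $v=\alpha_1-\alpha_2$, we have $2\Lambda_k=v^2+\alpha_0-1$ and $2\Lambda_j=\epsilon^2\alpha_0(\alpha_0-1)$. For $T_k\leq\tau<d$, the condition $T_k(\alpha)>\tau$ reads $\Lambda_j/\Lambda_k>\tau/(d-\tau)$, and the right side is at least $\epsilon^2$. The condition fails on $\cA_+$ and whenever an entry of $\alpha$ is zero. It also fails when the only positive entry is $\alpha_1$ or $\alpha_2$, since then $|v|\geq1-\alpha_0$. In the remaining case $\alpha_0>1$, we have $\Lambda_j/\Lambda_k\leq\epsilon^2\alpha_0$, with equality for $v=0$, and $2J(\alpha)=(1+|v|)^2+\epsilon^2\alpha_0^2$. Hence
\begin{equation}
\cE_k(\tau)=\frac12\left(1+\frac{\tau^2}{\epsilon^2(d-\tau)^2}\right),\qquad T_k\leq\tau<d .
\end{equation}
The exponent jumps from $\cE^\star$ to $4\cE^\star$ at $T_k$, and diverges at $T_k^\star$.

\subsection{Reproducing Data That Have Not Arrived}
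Let the hypothesis be a pair of signs $(\theta_1,\theta_2)$. In model (G), let agent $k$ have mean $\nu\,(\theta_1,\theta_2)$, and let agent $j$ measure the parity, with mean $\nu\epsilon\,\theta_1\theta_2$, where $\nu>0$ and $0<\epsilon<1$. In \eqref{eq:gauss}, let $\omega_1$ and $\omega_2$ be the weights of the two hypotheses that differ from $a$ in one sign. The ratio equals
\[
d\,\frac{\epsilon^2(\omega_1+\omega_2)^2}{(1-\omega_1)^2+(1-\omega_2)^2+\epsilon^2(\omega_1+\omega_2)^2},
\]
and is largest for $\omega_1=\omega_2=1/2$. Thus
\begin{equation}
T_k=\frac{\epsilon^2}{1+\epsilon^2}\,d,\qquad T_k^\star=\frac{2\epsilon^2}{1+2\epsilon^2}\,d .
\end{equation}
Take again $d=100$ and $\epsilon=0.1$. By Theorem~\ref{th:exact}, a wait of \emph{two} rounds eventually lets the agent reproduce the centralized data set exactly, although $98$ of its parity readings are still in transit.

Linear processing cannot do this. An affine map plus independent Gaussian noise that works for the four hypotheses would also work on the affine hull of their means, where the mean of the parity sensor is a free parameter. Comparing the information about that parameter forces $T\geq d$~\cite{hansen}. The past observations are also essential when $\nu$ is small. The surplus local readings alone predict the parity with an advantage $O(\nu^2)$, whereas the missing readings give an advantage of order $\nu$.

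\subsection{Short Lists}
Large differences also occur with uniform priors. Consider three hypotheses, and let agent $k$ have planar Gaussian data whose means are at mutual distance $\nu$. Agent $j$ observes a label, which equals the true hypothesis with a small probability $\eta$ and each false one with probability $(1-\eta)/2$. By symmetry, $\alpha=(1/2,1/2,0)$ describes a pairwise test with equal priors, and $\alpha=(1/3,1/3,1/3)$ describes the choice of a list of two candidates under the uniform prior. As $\eta\to0$, the value of $\Lambda_j$ tends to $-\ln2$ at the first point and to $-\infty$ at the second. The pairwise delay tends to $d\ln2/(\ln2+\nu^2/8)$, which is small for large $\nu$. The delay for the list tends to $d$.

\subsection{The Range Condition Cannot Be Omitted}
We exhibit bounded LLRs for which $T_k^\star<1$, and yet $\delta_{k,t}(1)>0$ for all $t$. Let $n=3$, and place three informative agents $A,B,C$ at distances $0,1,2$ from $k$. Agents $A$ and $C$ observe a bit $x$, with likelihoods $2^{ax}/(1+2^a)$ and $c^{ax}/(1+c^a)$, respectively, where $c>1$. Consider the convex cone
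\[
\Gamma=\{\rho\,(1,2,3)+v:\ \rho\geq0,\ |v|\leq\eta\rho\}.
\]
Agent $B$ observes $x\in\R^3$ with pdf proportional to $e^{x_a}$ on $\Gamma\cap\{|x|\leq\eta\}$. Its LLR vector has a bounded pdf, so Assumption~\ref{as:smooth} holds.

Three observations of $A$ yield four affinely independent likelihood ratio vectors. They span a simplex that contains their mean $\mathbf 1$ in its interior. For small $c-1$ and $\eta$, the likelihood ratio vector of twelve observations of $B$, or of $C$, stays in this simplex. Splitting it among the corners according to its barycentric coordinates gives the law for $A$, because the mean determines the weights. The function $\prod_ay_a^{\alpha_a}$ is concave for $\alpha\in\cA_+$ and convex for $\alpha\in\cA_-$. Jensen's inequality therefore gives $|\Lambda_B|,|\Lambda_C|\leq|\Lambda_A|/4$ on $\cA$, whence $T_k^\star\leq3/4$.

Let $z^*$ be the centralized LLR vector at time $t$ when all observations are zero, and let $q_a=(1+2^a)/(1+c^a)$. At time $t+1$, the agent has one more observation of $A$ and one fewer of $C$. Its LLR vector $z$ thus satisfies $q_ae^{z_a-z^*_a}=e^{x_a}$ for all $a$, for some $x\in\Gamma$. Define $w_a$ by $\sum_aw_ay^a=(y-1)(y-2)^2+\epsilon$. For $\epsilon=0$,
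\[
\sum_aw_aq_a=\frac{9}{1+c^3}-\frac{25}{1+c^2}+\frac{24}{1+c}-4,
\]
which vanishes at $c=1$ with derivative $-1/4$. Fix $c$ close to $1$, and then $\epsilon>0$, so that $\sum_aw_aq_a<0$. On the other hand, $\sum_aw_ae^{x_a}>0$ on $\Gamma$ for small $\eta$. Indeed, the term $a=3$ dominates for large $\rho$, uniformly in $\eta\leq1/4$, and continuity handles bounded $\rho$.

The expression $\sum_aw_aq_ae^{z_a-z_a^*}$ is linear in the likelihood ratios. It is always positive for the agent, and negative with positive probability for the centralized system. It therefore defines a bet that only the latter can take with profit, and $\delta_{k,t}(1)>0$. By Corollary~\ref{cor:univ}, this deficiency decays faster than any exponential without ever reaching zero.

\section{Conclusion and Future Work}
The learning delay of an agent depends on the task. The delay of the error probability belongs to a family of weighted graph distances $T_k(\alpha)$, whose supremum $T_k^\star$ is the threshold for matching the centralized system in all tasks. Below this threshold, the worst-case gap decays exponentially at the rate described by Theorem~\ref{th:exp}. Above it, the gap is superexponentially small, and it eventually vanishes for models (G) and (B).

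Some questions remain open. Theorem~\ref{th:exp} only brackets the exponent when $\cE_k$ jumps at an integer, and the case $T=T_k^\star$ is not settled in general. The proof of Theorem~\ref{th:exact} neither constructs the randomized map nor gives a practical estimate of the time from which it exists. Models whose LLR vector lies in a hyperplane would need a separate analysis.

\appendices

\section{Local Limit Estimates}\label{app:llt}
The map $\nabla\Lambda$ is a diffeomorphism of $\R^n$ onto an open set. For $r\geq4$, let
\begin{equation}
\cM_r\triangleq\{\nabla\Lambda(\alpha):|\alpha|\leq r\},\qquad I_r(y)\triangleq\max_{|\alpha|\leq r}\,[\alpha\cdot y-\Lambda(\alpha)].
\end{equation}
The first two parts of the next lemma restate the classical saddlepoint approximation~\cite{bnc}.

\begin{lemma}[\textbf{Density of the common past}]\label{lem:llt}
Fix $r\geq4$. For all large $N$, the sum $\bm{S}_N$ has a continuous pdf $f_N$, and the following hold with a constant $C$ independent of $N$.
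\begin{enumerate}
\item[(i)] For all $z$ and $x$, $f_N(z-x)\leq Ce^{-NI_r(z/N)+r|x|}$.
\item[(ii)] Let $z=N\nabla\Lambda(\alpha)$ with $|\alpha|\leq r$. Then $f_N(z)=e^{-ND_0(\alpha)+o(N)}$. The ratio $f_N(z-x)/f_N(z)$ is at most $Ce^{\alpha\cdot x}$ for all $x$. It tends to $e^{\alpha\cdot x}$, uniformly over $|\alpha|\leq r$ and bounded $x$.
\item[(iii)] For $y\notin\cM_r$, $I_r(y)\geq M_r+2|y|$, where $M_r\to\infty$ as $r\to\infty$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We may take $p$ in Assumption~\ref{as:smooth} to be an integer. Then $f_N$ is bounded and continuous for $N\geq p$. Consider the tilted pdf
\begin{equation}\label{eq:tilt}
f_{N,\alpha}(z)=f_N(z)\,e^{\alpha\cdot z-N\Lambda(\alpha)},
\end{equation}
and let $\chi_\alpha$ be the characteristic function of one tilted summand. We have $\int f_{p,\alpha}^2\leq(\sup f_p)\,e^{p\Lambda(2\alpha)-2p\Lambda(\alpha)}$. By Plancherel's theorem, $\int|\chi_\alpha|^{2p}$ is bounded over $|\alpha|\leq r$. The map $\alpha\mapsto f_{p,\alpha}$ is continuous in $L^1$. Hence, outside any neighborhood of the origin, $|\chi_\alpha|$ is bounded away from $1$, uniformly over $|\alpha|\leq r$. The covariances $\nabla^2\Lambda(\alpha)$ are uniformly positive definite, and the third absolute moments are uniformly bounded. The Fourier inversion proof of the local limit theorem~\cite[Sec.~XV.5]{feller} therefore gives
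\[
N^{n/2}f_{N,\alpha}\big(N\nabla\Lambda(\alpha)+\sqrt N\,v\big)-g_\alpha(v)\to0,
\]
uniformly over $v\in\R^n$ and $|\alpha|\leq r$, where $g_\alpha$ is the centered Gaussian pdf with covariance $\nabla^2\Lambda(\alpha)$. Together with \eqref{eq:tilt}, this proves (i) and (ii).

If $y\notin\cM_r$, the maximizer $\alpha$ in $I_r(y)$ has norm $r$, and $y-\nabla\Lambda(\alpha)$ is a positive multiple of $\alpha$. Thus $I_r(y)\geq\min_{|\alpha|=r}D_0(\alpha)$. We also have
\begin{equation}\label{eq:I4}
I_r(y)\geq4|y|-\max_{|\alpha|\leq4}\Lambda(\alpha).
\end{equation}
Averaging the two bounds gives (iii), provided that $\min_{|\alpha|=r}D_0(\alpha)\to\infty$. To see this, fix a unit vector $v$. The function $D_0(rv)$ increases with $r$, since its derivative is $r\,v^\top\nabla^2\Lambda(rv)\,v$. For $c$ below the essential supremum of $v\cdot\bm{\lambda}_t$, the tilted probability of $\{v\cdot\bm{\lambda}_t>c\}$ tends to $1$. By data processing, $\lim_rD_0(rv)\geq-\ln\Pp[v\cdot\bm{\lambda}_t>c]$. The variable $v\cdot\bm{\lambda}_t$ has no atoms because $\bm{S}_p$ has a pdf, so this limit is infinite. Dini's theorem gives uniformity in $v$.
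\end{IEEEproof}

For a fixed large $N$, part (i) and \eqref{eq:I4} show that the pdf $e^{z_a}f_N(z)$ of $\bm{S}_N$ under any hypothesis $a$ is $O(e^{-3|z|})$. Every image of $\bm{S}_N$ under a surjective linear map then has a bounded pdf, and thus a square-integrable characteristic function. Hence Assumption~\ref{as:smooth}, like Assumption~\ref{as:mgf}, is preserved when hypotheses are removed or relabeled.

\section{A Uniform Bound over All Tasks}\label{app:upper}
We prove the first inequality in \eqref{eq:exp}. We write the advantage of the agent as the integral of the curvature of a value function against a signed measure. We then modify this measure so that its convolution with $f_N$ is positive in the appropriate sense. No constant below depends on the task.

\subsection{Value functions and their curvature}
For a task with prior $\pi$ and rewards $R(i,a)$, a data set with LLR vector $\bm{Z}$ earns $\E\psi(\bm{Z})$, where $\psi(z)=\max_i\sum_a\pi(a)R(i,a)e^{z_a}$. This function has the form
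\begin{equation}\label{eq:phi}
\psi(z)=\phi(e^{z_0},\ldots,e^{z_n}),
\end{equation}
where $\phi$ is convex, homogeneous of degree one, and has slopes in $[0,1]$ in each variable. Convolving $\psi$ with a smooth pdf supported in $[0,\epsilon]^n$ preserves this form and makes all derivatives $O(e^{|z|})$. Let $\cV$ be the class of all smoothed functions obtained in this way. Letting $\epsilon\to0$ gives
\begin{equation}\label{eq:dual}
\delta_{k,t}(T)\leq\sup_{\psi\in\cV}\left(-\int G(z)f_N(z)\,dz\right),\qquad G(z)\triangleq\E\psi(z+\bm{X})-\E\psi(z+\bm{Y}).
\end{equation}

Let $\partial_a=\partial/\partial z_a$ for $a\geq1$, and let $\partial_0=1-\sum_{a\geq1}\partial_a$. These operators commute, and $\partial_ae^{\alpha\cdot z}=\alpha_ae^{\alpha\cdot z}$ for all $a\in\Theta$. Write $y_a=e^{z_a}$, and denote partial derivatives of $\phi$ by subscripts. Euler's identity gives $\partial_a\psi=y_a\phi_a$ for all $a\in\Theta$, so that
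\begin{equation}\label{eq:slope}
0\leq\partial_a\psi(z)\leq e^{z_a}.
\end{equation}
For $a\neq b$, define $h_{ab}\triangleq-\partial_a\partial_b\psi=-y_ay_b\phi_{ab}$. The matrix $[y_ay_b\phi_{ab}]$ has zero row sums by homogeneity. Therefore, for any real numbers $v_0,\ldots,v_n$,
\begin{equation}\label{eq:quad}
\sum_{a<b}h_{ab}\,(v_a-v_b)^2=\sum_{a,b}v_av_b\,y_ay_b\phi_{ab}\geq0 .
\end{equation}

By an \emph{array} we mean a family indexed by the unordered pairs of distinct hypotheses, and we write $\langle s,h\rangle=\sum_{a<b}s_{ab}h_{ab}$. Let $\cC$ be the set of arrays $s_{ab}=|v_a-v_b|^2$, where $v_0,\ldots,v_n\in\R^n$ are affinely independent. It is the image of the positive definite $n\times n$ Gram matrices under a linear bijection, and hence an open convex cone. By \eqref{eq:quad},
\begin{equation}\label{eq:pos}
\langle s,h(z)\rangle\geq0\qquad\text{for all $s$ in the closure of $\cC$}.
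\end{equation}
Let $s^\circ\in\cC$ correspond to the origin and the standard basis, and set
\[
\kappa\triangleq\langle s^\circ,h\rangle=\sum_{a\geq1}y_a^2\phi_{aa}=\sum_{a\geq1}(\partial_a^2-\partial_a)\psi .
\]
Since $\cC$ is open, \eqref{eq:pos} implies $|h|\leq C\kappa$. Integrating $\partial_a^2\psi$ along coordinate $a$ and using \eqref{eq:slope}, we see that the integral of $\kappa$ over a unit cube containing $z$ is at most $Ce^{|z|}$. Summing over cubes,
\begin{equation}\label{eq:mass}
\sup_{\psi\in\cV}\int|h(z)|\,e^{-2|z|}\,dz<\infty .
\end{equation}

\subsection{Representing the advantage of the agent}
For $\rho\in[0,1]$, let $\bm{\xi}_a(\rho)=\ln(1-\rho+\rho\,e^{\bm{X}_a})$, and let $\bm{v}_a(\rho)$ be its derivative in $\rho$. Then $|\bm{\xi}(\rho)|\leq|\bm{X}|$ and $|\bm{v}_a(\rho)|\leq e^{|\bm{X}|}$. Along the path $z+\bm{\xi}(\rho)$, the argument of $\phi$ moves on a straight line. Apply Taylor's formula in $\rho$. The first-order term has zero mean because $\E\,e^{\bm{X}_a}=1$, and the identity in \eqref{eq:quad} gives
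\[
\E\psi(z+\bm{X})-\psi(z)=\sum_{a<b}\E\int_0^1(1-\rho)\,\big(\bm{v}_a(\rho)-\bm{v}_b(\rho)\big)^2\,h_{ab}\big(z+\bm{\xi}(\rho)\big)\,d\rho .
\]
Subtracting the same expression for $\bm{Y}$, we obtain an array $\sigma$ of signed measures, independent of $\psi$ and $z$, such that
\begin{equation}\label{eq:rep}
G(z)=\int\langle\sigma(dx),h(z+x)\rangle .
\end{equation}
The total variation $|\sigma|$ has all exponential moments. It has compact support in case (B), and it integrates $e^{c|x|^2}$ for some $c>0$ in case (G).

Write $\hat\sigma(\alpha)=\int e^{\alpha\cdot x}\sigma(dx)$ and $L_\alpha(s)=\sum_{a<b}\alpha_a\alpha_bs_{ab}$. The derivation of \eqref{eq:rep} did not use convexity, so it also applies to $\psi(z)=e^{\alpha\cdot z}$. In view of \eqref{eq:XY}, this gives
\begin{equation}\label{eq:L}
L_\alpha\big(\hat\sigma(\alpha)\big)=e^{m\Lambda(\alpha)}\Big(1-e^{\sum_j(T-d_{jk})\Lambda_j(\alpha)}\Big).
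\end{equation}

\begin{lemma}[\textbf{Local positivity}]\label{lem:local}
For each $\alpha\in\R^n$ there are a set $B_\alpha\subseteq\Theta$, a constant $C_\alpha$, and an array $\sigma^\alpha$, which differs from $\sigma$ by smooth densities with compact support, such that:
\begin{enumerate}
\item[(i)] $\hat\sigma^\alpha(\alpha)\in\cC$;
\item[(ii)] $D_a(\alpha)\geq\cE_k(T^-)$ for all $a\in B_\alpha$;
\item[(iii)] $\big|G(z)-\int\langle\sigma^\alpha(dx),h(z+x)\rangle\big|\leq C_\alpha\sum_{a\in B_\alpha}e^{z_a}$ for all $z$ and all $\psi\in\cV$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose a smooth function $\eta$ with compact support and $\hat\eta(\alpha)=1$. For a product $P$ of the operators $\partial_a$, let $P^*$ be its adjoint. By integration by parts, the transform of $P^*\eta$ at $\alpha$ is the corresponding product of the entries $\alpha_a$. Starting from $\sigma$ and $B_\alpha=\emptyset$, we use two kinds of moves, each with an arbitrary coefficient $c\in\R$.
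\begin{itemize}
\item \emph{Free move.} If $Ph_{ab}=P'h_{a'b'}$ identically, add $cP^*\eta$ to $\sigma_{ab}$ and subtract $cP'^*\eta$ from $\sigma_{a'b'}$. The integral in \eqref{eq:rep} does not change.
\item \emph{Move charged to $a$.} Add $c\eta$ to $\sigma_{ab}$, and put $a$ in $B_\alpha$. Then $\hat\sigma_{ab}(\alpha)$ changes by $c$. The integral changes by $-c\int\partial_a\psi(z+x)\,\partial_b^*\eta(x)\,dx$, which is $O(e^{z_a})$ by \eqref{eq:slope}.
\end{itemize}
Any finite sequence of moves satisfies (iii).

\emph{Case 1: $\alpha$ is not a vertex.} Choose $a\neq b$ with $\alpha_a\alpha_b\neq0$ and $D_a(\alpha)=J(\alpha)$. The identities $\partial_a\partial_bh_{a'b'}=\partial_{a'}\partial_{b'}h_{ab}$ let us assign arbitrary values to all entries of $\hat\sigma(\alpha)$ other than the entry $ab$, while preserving $L_\alpha$. Free moves thus reach every array $s$ for which $L_\alpha(s)$ equals \eqref{eq:L}.

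We next examine the convex cone $L_\alpha(\cC)\subseteq\R$. For real $v_0,\ldots,v_n$, the array $s$ of squared differences lies in the closure of $\cC$, and
\[
L_\alpha(s)=\sum_i\alpha_iv_i^2-\Big(\sum_i\alpha_iv_i\Big)^2 .
\]
If $\alpha_i<0$, this is negative for $v_i=1$ and all other entries zero. If $\alpha_i$ and $\alpha_{i'}$ are two positive entries, it is positive for $v_i=\alpha_{i'}$, $v_{i'}=-\alpha_i$, and all other entries zero. Consequently, $L_\alpha(\cC)$ contains $(0,\infty)$ for $\alpha\in\cA_+$, contains $(-\infty,0)$ for $\alpha\in\cA_-$, and equals $\R$ for $\alpha\notin\cA$.

If $\alpha\notin\cA$, free moves therefore give (i). The same is true if $\alpha\in\cA$ and $T_k(\alpha)<T$, since \eqref{eq:L} is then positive for $\alpha\in\cA_+$ and negative for $\alpha\in\cA_-$. Finally, if $T_k(\alpha)\geq T$, then $D_a(\alpha)=J(\alpha)\geq\cE_k(T^-)$. A move charged to $a$ is then allowed by (ii). It sets $L_\alpha$ to any desired value, after which free moves give (i).

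\emph{Case 2: $\alpha=e_b$.} For $a\neq b$, evaluate \eqref{eq:L} at $\alpha(\rho)=(1-\rho)e_b+\rho e_a$, divide by $\rho$, and let $\rho\downarrow0$. Each ratio $-\Lambda_j(\alpha(\rho))/\rho$ converges to a KL divergence, and these limits add up to $D_a(e_b)>0$. We obtain
\[
\hat\sigma_{ab}(e_b)=D_a(e_b)\Big(T-\lim_{\rho\downarrow0}T_k(\alpha(\rho))\Big).
\]
Suppose this number is not positive. For every $\tau<T$, we then have $J(\alpha(\rho))\geq\cE_k(\tau)$ for small $\rho$. Since $J(\alpha(\rho))\to D_a(e_b)$, it follows that $D_a(e_b)\geq\cE_k(T^-)$. A move charged to $a$ is thus allowed, and it makes the entry positive. In this way all the entries $s_{ab}$, $a\neq b$, of the transform become positive.

For distinct $a,a'\neq b$, we use the identity $\partial_bh_{aa'}=\partial_ah_{a'b}$. Since $\alpha_b=1$ and $\alpha_a=0$, the resulting free move changes only the entry $aa'$ of the transform. Set this entry to $s_{ab}+s_{a'b}$. The final array describes a simplex whose edges at $v_b$ are nonzero and orthogonal, so it belongs to $\cC$.
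\end{IEEEproof}

\subsection{Combining the local representations}
Fix $r\geq4$ and a real number $E<\cE_k(T^-)$. By Lemma~\ref{lem:local} and \eqref{eq:Da}, each $\alpha$ has a bounded open neighborhood $U_\alpha$ such that $\hat\sigma^\alpha(\beta)\in\cC$ for all $\beta\in U_\alpha$, and
\begin{equation}\label{eq:nbhd}
\alpha\cdot y-\Lambda(\alpha)-y_a\geq E\qquad\text{for all }y\in\nabla\Lambda(U_\alpha)\text{ and }a\in B_\alpha .
\end{equation}
Cover $\cM_r$ by finitely many sets $\nabla\Lambda(U_{\alpha^i})$, $i\geq1$. Choose continuous functions $w_0,w_1,\ldots\geq0$ that add up to $1$ on $\R^n$, such that $w_0=0$ on $\cM_r$ and each other $w_i$ has compact support in $\nabla\Lambda(U_{\alpha^i})$. Let $\sigma^0=\sigma$ and $\sigma^i=\sigma^{\alpha^i}$, and define the array
\begin{equation}\label{eq:sN}
s_N(z)\triangleq\sum_{i\geq0}\int w_i\Big(\frac{z-x}{N}\Big)f_N(z-x)\,\sigma^i(dx).
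\end{equation}
For $i\geq1$ and $a\in B_{\alpha^i}$, Eqs.~\eqref{eq:tilt} and \eqref{eq:nbhd} give $\int w_i(z/N)e^{z_a}f_N(z)\,dz\leq e^{-NE}$. Integrate the $i$th representation of $G$ against $w_i(z/N)f_N(z)$ and sum over $i$. By Lemma~\ref{lem:local}(iii) and Fubini's theorem,
\begin{equation}\label{eq:glue}
\int G(z)f_N(z)\,dz\geq\int\langle s_N(z),h(z)\rangle\,dz-Ce^{-NE}.
\end{equation}

The functions $w_i$ are uniformly continuous, and the measures $|\sigma^i|$ have all exponential moments. Lemma~\ref{lem:llt}(ii) therefore yields, for $z=N\nabla\Lambda(\beta)$,
\begin{equation}\label{eq:limit}
\frac{s_N(z)}{f_N(z)}=\sum_{i\geq0}w_i\big(\nabla\Lambda(\beta)\big)\,\hat\sigma^i(\beta)+o(1),
\end{equation}
uniformly for $\beta$ in any fixed ball. For $|\beta|\leq r$, the sum is a convex combination of points of $\cC$ and is continuous in $\beta$. It thus ranges over a compact subset of the open cone $\cC$. For large $N$, we conclude that $s_N(z)\in\cC$ whenever $z/N\in\cM_r$. By \eqref{eq:pos}, these points contribute a nonnegative amount to the right side of \eqref{eq:glue}.

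At all other points, parts (i) and (iii) of Lemma~\ref{lem:llt} give $|s_N(z)|\leq Ce^{-NM_r-2|z|}$. Combining \eqref{eq:dual}, \eqref{eq:mass}, and \eqref{eq:glue}, we obtain for large $N$
\[
\delta_{k,t}(T)\leq C\big(e^{-NE}+e^{-NM_r}\big).
\]
Since $r$ and $E<\cE_k(T^-)$ are arbitrary, the proof of Theorem~\ref{th:exp} is complete.\hfill$\blacksquare$

\section{Proof of Exact Reproduction}\label{app:exact}
Let $T>T_k^\star$. Then $\cE_k(T^-)=\infty$, all the sets $B_\alpha$ are empty, and the error term in \eqref{eq:glue} is absent. It remains to control the points with $z/N\notin\cM_r$. For a compact set $Q$, let $Q^\epsilon$ be its closed $\epsilon$-neighborhood.

\begin{lemma}[\textbf{A bound for large tilts}]\label{lem:edge}
Under the conditions of Theorem~\ref{th:exact}, there are a compact set $Q\ni0$ and constants $\epsilon,c_1,c_2>0$ such that, for all $z$ and all $\psi\in\cV$,
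\begin{equation}\label{eq:edge}
G(z)\geq\int g(x)\,\kappa(z+x)\,dx,\qquad g\triangleq c_1\mathbb{I}_{Q^\epsilon}-c_2\mathbb{I}_Q .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $y\in(0,\infty)^n$, let $\varphi(y)$ be $\psi(z+\ln y)$ minus its tangent affine function at $y=\mathbf1$. Then $\varphi$ is convex and nonnegative, and $G(z)=\E\varphi(e^{\bm{X}})-\E\varphi(e^{\bm{Y}})$. Let $\Omega$ be the interior of the convex hull of the support of $e^{\bm{X}}$. We claim that there is a compact convex set $W$, with $\mathbf1\in W\subset\Omega$ and independent of $\varphi$, such that
\begin{equation}\label{eq:tail}
\E\varphi(e^{\bm{Y}})\leq\max_W\varphi+\tfrac12\,\E\varphi(e^{\bm{X}}).
\end{equation}
In case (B), take the convex hull of the support of $e^{\bm{Y}}$.

In case (G), we have $\Omega=(0,\infty)^n$. For $y\in\R^n$ and $a\in\Theta$, define
\[
O_a(y)=\{x:\ x_a-x_b\geq y_a-y_b+\ln(2n)\text{ for all }b\neq a\}.
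\]
Choose any points $x^a\in O_a(y)$. The matrix with entries $\exp(y_a-x^a_a+x^a_b-y_b)$, in row $b$ and column $a$, has the form $I+H$, where $H$ is nonnegative with row sums at most $1/2$. The contraction $c\mapsto\mathbf1-Hc$ maps $[0,1]^{n+1}$ into itself. Its fixed point satisfies $e^{y_b}=\sum_ac_ae^{y_a-x_a^a}e^{x^a_b}$ for all $b\in\Theta$. The equation for $b=0$ says that this is a convex combination, and so
\[
\varphi(e^y)\leq\sum_ae^{y_a-x^a_a}\,\varphi(e^{x^a}).
\]
Average each $x^a$ over the law of $\bm{X}$ under $\Pp_a$, conditioned on $O_a(y)$. Since $\E_a[e^{-\bm{X}_a}\varphi(e^{\bm{X}})]=\E\varphi(e^{\bm{X}})$, we get
\[
\varphi(e^y)\leq\Psi(y)\,\E\varphi(e^{\bm{X}}),\qquad\Psi(y)\triangleq\sum_a\frac{e^{y_a}}{p_a(y)},\qquad p_a(y)\triangleq\Pp_a[\bm{X}\in O_a(y)].
\]
If $\E\Psi(\bm{Y})=\sum_a\E_a[1/p_a(\bm{Y})]$ is finite, then \eqref{eq:tail} holds with $W$ a sufficiently large box.

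To prove finiteness, fix $a$. Under $\Pp_a$, the vectors $[\bm{X}_a-\bm{X}_b]_{b\neq a}$ and $[\bm{Y}_a-\bm{Y}_b]_{b\neq a}$ are Gaussian, with nonsingular covariances $\Sigma_X$ and $\Sigma_Y$. For a pmf $\omega$, one observation of agent $j$ contributes $|\nu_j(a)-\sum_b\omega_b\nu_j(b)|^2$ to the quadratic forms $\omega^\top\Sigma_X\omega$ and $\omega^\top\Sigma_Y\omega$. Hence \eqref{eq:gauss} gives
\[
\omega^\top\Sigma_Y\omega\leq\gamma\,\omega^\top\Sigma_X\omega\quad\text{for all }\omega\geq0,\qquad\gamma=\frac{m}{m+T-T_k^\star}<1 .
\]
By quadratic programming duality, for every $v\in\R^n$,
\[
\min_{x\geq v}\,x^\top\Sigma_X^{-1}x=\max_{\omega\geq0}\,\big(2\omega\cdot v-\omega^\top\Sigma_X\omega\big)\leq\gamma\,v^\top\Sigma_Y^{-1}v .
\]
Let $v$ be $[y_a-y_b]_{b\neq a}$ minus the mean of $[\bm{Y}_a-\bm{Y}_b]_{b\neq a}$. Then $p_a(y)$ is the probability that a centered Gaussian vector with covariance $\Sigma_X$ exceeds, entrywise, $v$ plus a constant vector. This region contains a unit cube at bounded distance from the minimizer above. For any fixed $\gamma'\in(\gamma,1)$, it follows that $p_a(y)\geq c\exp(-\gamma'v^\top\Sigma_Y^{-1}v/2)$. Thus $\E_a[1/p_a(\bm{Y})]<\infty$, and \eqref{eq:tail} is proved.

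In both cases we now have $G(z)\geq\frac12\E\varphi(e^{\bm{X}})-\max_W\varphi$. Choose a compact convex set $W'\subset\Omega$ with $W$ in its interior, and let $Q=\ln W'$. Choose $\epsilon>0$ and a compact set $W''\subset\Omega$ with $e^{Q^\epsilon}$ in its interior. Under the substitution $y=e^x$, the measures $\operatorname{tr}\nabla^2\varphi(y)\,dy$ and $\kappa(z+x)\,dx$ are within constant factors of each other on $W''$. The lemma follows from three estimates.

First, $\max_{W''}\varphi\leq C\,\E\varphi(e^{\bm{X}})$. Indeed, $\varphi\geq\varphi(y)$ on some open half-space with $y$ on its boundary. For $y\in\Omega$, the probability that $e^{\bm{X}}$ falls in such a half-space is positive. It is lower semicontinuous in $y$ and in the unit normal, and hence bounded below for $y\in W''$.

Second, $\int_{Q^\epsilon}\kappa(z+x)\,dx\leq C\max_{W''}\varphi$. This follows by integrating $\operatorname{tr}\nabla^2\varphi\geq0$ by parts against a smooth nonnegative cutoff that equals $1$ on $e^{Q^\epsilon}$ and is supported in $W''$.

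Third, $\max_W\varphi\leq C\int_Q\kappa(z+x)\,dx$. The Hessian of $\varphi$ is bounded in norm by its trace. Two applications of Poincar\'e's inequality thus give an affine function $l$ with $\int_{W'}|\varphi-l|\leq C\int_{W'}\operatorname{tr}\nabla^2\varphi$. On $W$, the convex function $\varphi-l$ and its gradient are bounded by a constant times its $L^1(W')$ norm~\cite[Sec.~6.3]{evans}. Since $\varphi$ and $\nabla\varphi$ vanish at $\mathbf1$, a bound of the same form holds for $l$, and hence for $\varphi$.
\end{IEEEproof}

We now finish the proof of Theorem~\ref{th:exact}. For every $\beta\neq0$, the set $Q^\epsilon$ contains a ball of radius $\epsilon/4$ on which $\beta\cdot x\geq\max_{x'\in Q}\beta\cdot x'+\epsilon|\beta|/2$. Since $0\in Q$, we can fix $r\geq4$ such that
\begin{equation}\label{eq:ghat}
\frac{c_1}{2}\int_{Q^\epsilon}e^{\beta\cdot x}dx-c_2\int_Qe^{\beta\cdot x}dx\geq1\qquad\text{for }|\beta|\geq r .
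\end{equation}
Repeat the construction \eqref{eq:sN} with this $r$, but now take $\sigma^0(dx)=s^\circ g(x)\,dx$. By Lemmas~\ref{lem:local} and~\ref{lem:edge}, $\int Gf_N\geq\int\langle s_N,h\rangle$. In view of \eqref{eq:dual} and \eqref{eq:pos}, it suffices to show that, for large $N$, the array $s_N(z)$ lies in the closure of $\cC$ for \emph{every} $z$.

Take $r'>r$ large enough for $\cM_{r'/2}$ to contain the supports of all $w_i$, $i\geq1$. By \eqref{eq:ghat}, $\hat\sigma^0(\beta)\in\cC$ wherever $w_0(\nabla\Lambda(\beta))\neq0$. The argument after \eqref{eq:limit} then gives $s_N(z)\in\cC$ for $z/N\in\cM_{r'}$ and large $N$. Now let $z/N\notin\cM_{r'}$. The distance from $z/N$ to those supports is bounded below. For large $N$, the term $i=0$ of \eqref{eq:sN} therefore equals $s^\circ$ times
\begin{equation}\label{eq:scalar}
c_1\,\Pp[\bm{S}_N\in z-Q^\epsilon]-c_2\,\Pp[\bm{S}_N\in z-Q].
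\end{equation}

\emph{Case (B).} The measures $\sigma^i$ have compact support, so the terms $i\geq1$ vanish for large $N$. We show that \eqref{eq:scalar} is nonnegative. Up to a null set, partition the range of $\bm{\lambda}_t$ into finitely many cells of diameter at most $\epsilon$, each of probability at least some $p_0>0$. Condition on the cells containing $\bm{\lambda}_1,\ldots,\bm{\lambda}_N$, which leaves these vectors independent. By Lemma~\ref{lem:llt}, the event $\{\bm{S}_N\in z-Q\}$ has conditional probability $q\leq Cp_0^{-N}e^{-NM_{r'}}$.

Enlarge this event by letting the $i$th summand vary freely within its cell, and let $q_i$ be the conditional probability of the enlarged event. The Loomis-Whitney inequality for product measures~\cite{finner} states that $q^{N-1}\leq\prod_{i=1}^Nq_i$. Each enlarged event is contained in $\{\bm{S}_N\in z-Q^\epsilon\}$. For large $N$, the latter thus has conditional probability at least
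\[
q^{1-1/N}\geq\tfrac12\,p_0\,e^{M_{r'}}q .
\]
We may choose $r'$ so large that $p_0e^{M_{r'}}\geq2c_2/c_1$. Averaging over the cells then shows that \eqref{eq:scalar} is nonnegative.

\emph{Case (G).} Let $\Sigma$ be the covariance of $\bm{\lambda}_t$. The map $\nabla\Lambda$ is an affine bijection, so $z=N\nabla\Lambda(\beta)$ with $|\beta|>r'$, and
\[
\frac{f_N(z-x)}{f_N(z)}=\exp\Big(\beta\cdot x-\frac{x^\top\Sigma^{-1}x}{2N}\Big).
\]
By \eqref{eq:ghat}, the quantity \eqref{eq:scalar} is at least $f_N(z)$ for large $N$. A point $x$ contributes to a term $i\geq1$ only if $x=N\Sigma(\beta-\beta')$ with $|\beta'|\leq r'/2$. This forces $|x|\geq cN|\beta|$, where $c>0$ depends only on $\Sigma$. These terms, divided by $f_N(z)$, are therefore bounded by
\[
\sum_{i\geq1}\int_{|x|\geq cr'N}e^{|x|^2/(cN)}\,|\sigma^i|(dx).
\]
This bound does not depend on $z$, and it tends to zero because the measures $|\sigma^i|$ have Gaussian tails. Since $s^\circ$ is an interior point of the cone $\cC$, we conclude that $s_N(z)\in\cC$ for large $N$.\hfill$\blacksquare$

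\end{document}
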